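# On the semidefinite representation of mixed-binary programs with one quadratic constraint under a relaxed key assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonconvex quadratic programs with linear equations, $r$ binary variables and one quadratic inequality. Eichfelder and Povh gave a semidefinite representation when the equations and the inequality confine the binary variables to $[0,1]$. We determine how far this result extends when the interval is replaced by $[-\delta,1+\delta]$. The moment relaxation of order $t$ is exact for all such problems if and only if $(1+2\delta)^2\le t$. For fixed $\delta$, the largest possible number of feasible binary vectors has order $r^{\lfloor\delta^2\rfloor}$. If the number of continuous variables is also fixed, there is an exact, objective-independent semidefinite representation whose blocks have $O(r^{\lfloor\delta^2\rfloor})$ entries in total. We prove that this is optimal in the worst case, up to a power of $\log r$.

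**Keywords** Semidefinite programming · Mixed integer programming · Moment relaxation · Extension complexity

## 1 Introduction

Burer [1] rewrote mixed-binary quadratic programs over the nonnegative orthant as completely positive programs. His key assumption is that the continuous constraints already keep every binary variable in $[0,1]$. Eichfelder and Povh [5] replaced the orthant by a general set $K$; the additional hypotheses this requires are given in [4]. If $K$ is defined by one quadratic inequality, their conic problem is a semidefinite program, extending work of Sturm and Zhang [16].

Over the orthant, the key assumption can be enforced with slack variables. For one quadratic inequality this device destroys the form of $K$, and [5, Remark 16] leaves open how to proceed when the assumption fails. It cannot simply be dropped, because a ball may contain the whole cube. We therefore measure the failure, by requiring only that the binary variables stay in $[-\delta,1+\delta]$.

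We obtain three sharp results for one quadratic inequality. First, the moment relaxation of order $t$ is exact for all these problems precisely when $\delta\le(\sqrt t-1)/2$ (Theorem 8). The program of [5] is the case $t=1$. It tolerates no violation at all, but every fixed violation is repaired at an order independent of the dimension.

Second, for fixed $\delta$ and $r$ binary variables, the maximal number of feasible binary vectors is $\Theta(r^{k})$ with $k=\lfloor\delta^2\rfloor$ (Theorem 10). In particular it is bounded exactly when $\delta<1$.

Third, this count gives an exact semidefinite representation with $O(r^k)$ matrix entries when the number of continuous variables is fixed. For $\delta\ge1$ we exhibit problems for which every exact, objective-independent representation has $\Omega((r/\log r)^k)$ entries, whatever its block structure (Theorem 14). No complexity hypothesis is used. For comparison, the standard bound on the count has exponent about $4\delta^2$, and the lower bound obtainable from [13] has exponent about $\delta^2/4$. Section 4 discusses these and more recent results.

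### 1.1 Notation

Let $g$ be any polynomial of degree at most two on $\mathbb R^n$ and let $B\subseteq\{1,\dots,n\}$. We study

$$\inf\{x^\top Qx+2c^\top x:\ Ax=b,\ \ x_j\in\{0,1\}\ (j\in B),\ \ g(x)\ge0\}.\tag{QP}$$

Put $r=|B|\ge1$, $p=n-r$, $K=\{g\ge0\}$, $\mathcal A=\{x:Ax=b\}$ and $F=K\cap\mathcal A$. For $\delta\ge0$ we use the following condition.

**Assumption A($\delta$)** Every $x\in F$ satisfies $-\delta\le x_j\le1+\delta$ for all $j\in B$.

Thus A(0) is Assumption 1 of [5]. We write $\hat x=(1,x^\top)^\top$, with entries indexed by $0,\dots,n$. For a quadratic polynomial $h$, let $\langle h,Y\rangle$ be the linear function of the symmetric matrix $Y$ with $\langle h,\hat x\hat x^\top\rangle=h(x)$. As in [5],

$$\mathrm{Feas}^+=\operatorname{conv}\{\hat x\hat x^\top: x\text{ feasible for (QP)}\}.$$

A set $\mathcal Y$ is *exact* if $\mathrm{Feas}^+\subseteq\mathcal Y\subseteq\operatorname{cl}\mathrm{Feas}^+$. Minimizing the linearized objective over $\mathcal Y$ then gives the value of (QP) for all $Q$ and $c$.

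A *semidefinite representation* is an exact set which is an affine image of the intersection of $\mathcal S^+_{d_1}\times\dots\times\mathcal S^+_{d_m}$ with an affine subspace. Here $\mathcal S_d^+$ is the cone of positive semidefinite $d\times d$ matrices. The *size* of the representation is $\sum_i d_i^2$. Linear inequalities count as blocks of order one, and equations are not counted.

Finally, $[k]=\{1,\dots,k\}$, $\mathbf 1$ is the all-ones vector and $|\cdot|$ is the Euclidean norm.

### 1.2 Technical preliminaries

We need only one result from [5], namely its Lemma 13 (see also [16, Theorem 1]). It is not affected by the erratum [4].

**Lemma 1** *Let $\mathcal A'$ be an affine subspace. Let $Y\succeq0$ have its range in $\operatorname{span}\{\hat x:x\in\mathcal A'\}$ and satisfy $\langle g,Y\rangle\ge0$.*

*(i) If $K\cap\mathcal A'\neq\emptyset$, then $Y\in\operatorname{cl}\operatorname{cone}\operatorname{conv}\{\hat x\hat x^\top:x\in K\cap\mathcal A'\}$.*

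*(ii) If $Y_{00}=1$, then $Y\in\operatorname{cl}\operatorname{conv}\{\hat x\hat x^\top:x\in K\cap\mathcal A'\}$.*

*Proof* Part (i) is [5, Lemma 13] in affine coordinates on $\mathcal A'$. Let $Y_{00}=1$, so that $\mathcal A'\ne\emptyset$. If $g<0$ on $\mathcal A'$, then $-g$ is, on $\mathcal A'$, a positive constant plus a sum of squares of affine functions. This contradicts $\langle g,Y\rangle\ge0$. So (i) applies, and we divide the approximating matrices by their corner entries. ∎

**Lemma 2** *Suppose that A($\delta$) holds and that $x_B$ takes more than one value on $F$. After multiplying $g$ by a positive constant, there are affine coordinates $(u,w)$ on $\mathcal A$ in which*

$$g=1-|u|^2,\qquad x_B\text{ is an affine function of }u\text{ alone}.\tag{1}$$

*Proof* Choose $j\in B$ with $x_j$ nonconstant on $F$. If the quadratic part of $g$ were positive in some direction of $\mathcal A$, it would be positive in a direction along which $x_j$ varies. Then $F$ would contain a ray on which $x_j$ is unbounded. Hence $g=g_0-|u|^2+h(w)$ in suitable coordinates, with $h$ linear.

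The set $F$ is closed under adding vectors $(0,w)$ with $h(w)\ge0$, and these span the $w$-space. So $x_B$ does not depend on $w$. If $h\ne0$, every $u$ occurs in $F$ and $x_j$ is unbounded. Thus $h=0$, and $g_0>0$ because $x_j$ is nonconstant on $F$. ∎

The threshold in Section 2 comes from the following fact.

**Lemma 3** *Let $\varphi(s)=1-(s-m)^\top G^{-1}(s-m)$ on $\mathbb R^t$, with $G\succ0$. Suppose that $\{\varphi\ge0\}\subseteq[-\sqrt t,\sqrt t]^t$.*

*(i) If $\varphi\ge0$ on $\{\pm1\}^t$, then $\varphi=0$ on $\{\pm1\}^t$.*

*(ii) At least two points of $\{\pm1\}^t$ satisfy $\varphi\le0$.*

*Proof* The inclusion says that $|m_j|+\sqrt{G_{jj}}\le\sqrt t$ for all $j$. The mean of $\varphi$ over $\{\pm1\}^t$ is

$$1-\operatorname{trace}G^{-1}-m^\top G^{-1}m\le1-\sum_j1/G_{jj}\le0,$$

which proves (i).

Part (ii) is clear for $t=1$. Let $t\ge2$ and suppose it fails. After reflections, $\varphi>0$ at all vertices except possibly $-\mathbf 1$. Every coordinate then takes both values $\pm1$ on the ellipsoid, so $\sqrt{G_{jj}}\ge|m_j|$ and $|m_j|\le\sqrt t/2$. Consequently

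$$G_{jj}\le(\sqrt t-|m_j|)^2\le t-\tfrac32\sqrt t\,|m_j|,\qquad \sqrt{\operatorname{trace}G}\le t-\frac{3\|m\|_1}{4\sqrt t}.$$

Draw a uniform vertex $v$, and replace it by $\mathbf 1$ if it equals $-\mathbf 1$. Then $\mathbb E\,vv^\top=I$ and $\mathbb E\,v=2^{1-t}\mathbf 1$. Since $\varphi(v)>0$, we have $v^\top(v-m)<\sqrt{v^\top Gv}$. Taking expectations gives

$$t<2^{1-t}\|m\|_1+\sqrt{\operatorname{trace}G}\le t+\Big(2^{1-t}-\frac3{4\sqrt t}\Big)\|m\|_1 .$$

The bracket is negative for $t\ge2$, a contradiction. ∎

## 2 Exactness of the moment relaxations

The moment relaxation of order $t\ge1$, see [12], uses the linear functionals $L$ on polynomials of degree at most $2t$ that satisfy $L(1)=1$ and

$$\begin{aligned}
L(q^2)&\ge0&&(\deg q\le t),\\
L(gq^2)&\ge0&&(\deg q\le t-1),\\
L((Ax-b)_i\,q)&=0&&(\deg q\le2t-1,\ \text{all }i),\\
L((x_j^2-x_j)q)&=0&&(\deg q\le2t-2,\ j\in B).
\end{aligned}\tag{M$_t$}$$

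We call (M$_t$) exact if the set of the matrices $Y(L)=L(\hat x\hat x^\top)$ is exact. This set always contains $\mathrm{Feas}^+$. For $t=1$ it is the feasible set of [5, Corollary 14] with the constraints $X_{jj}=x_j$, $j\in B$, added.

Fix a feasible $L$. It depends only on the restrictions of polynomials to $\mathcal A$. For polynomials of degree at most $t$, put $(q,q')_L=L(qq')$ and write $q\equiv q'$ if $L((q-q')^2)=0$. The classes form a Euclidean space $\mathcal H$.

**Lemma 4** *Let $e_v\in\mathcal H$ be pairwise orthogonal, with $\mu_v=(e_v,e_v)_L>0$, and let their span contain $1$ and all $x_j$, $j\in B$. Suppose that there are points $x^v$, feasible for (QP), with*

$$(h,e_v)_L=\mu_vh(x^v)\quad\text{for all affine }h.\tag{2}$$

*Then $Y(L)\in\operatorname{cl}\mathrm{Feas}^+$.*

*Proof* Projecting $1,x_1,\dots,x_n$ onto the span of the $e_v$ gives

$$Y(L)=\sum_v\mu_v\hat x^v(\hat x^v)^\top+W,$$

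where $W\succeq0$ is the Gram matrix of the orthogonal components. The rows of $W$ indexed by $\{0\}\cup B$ vanish. In particular $\sum_v\mu_v=1$.

Let $\sigma=\sum_v\mu_vg(x^v)$. Put $\theta_v=g(x^v)/\sigma$ if $\sigma>0$, and $\theta_v=1$ otherwise. In both cases $\sum_v\mu_v\theta_v=1$ and $g(x^v)=\theta_v\sigma$. Thus $Y(L)=\sum_v\mu_vY_v$, where

$$Y_v=\hat x^v(\hat x^v)^\top+\theta_vW,\qquad\langle g,Y_v\rangle=\theta_vL(g)\ge0.$$

The coefficient vectors of the functions $(Ax-b)_i$ lie in the kernel of $W$, because $0\preceq W\preceq Y(L)$. So do those of $x_j-x_j^v$, $j\in B$, because of the zero rows. Lemma 1(ii) with $\mathcal A'=\{x\in\mathcal A:x_B=x^v_B\}$ now gives $Y_v\in\operatorname{cl}\mathrm{Feas}^+$. ∎

Call $L$ *flat* if every polynomial in $x_B$ of degree at most $t$ is equivalent to a polynomial in $x_B$ of degree at most $t-1$. The next proof adapts the operator argument for flat moment matrices [3]. No flatness is required in the continuous variables.

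**Lemma 5** *If (1) holds and $L$ is flat, then $Y(L)\in\operatorname{cl}\mathrm{Feas}^+$.*

*Proof* Let $\mathcal U\subseteq\mathcal H$ consist of the classes of polynomials in $x_B$. For $j\in B$, define $P_j:\mathcal U\to\mathcal U$ by $q\mapsto x_jq$ on representatives in $x_B$ of degree at most $t-1$. The identity $(x_jq,q')_L=(q,x_jq')_L$ shows that $P_j$ is well defined and symmetric. From $(P_iq,P_jq')_L=L(x_ix_jqq')$ we see that the $P_j$ commute and that $P_j^2=P_j$.

Decompose $1\equiv\sum_ve_v$ into nonzero joint eigenvectors with distinct eigenvalue vectors $v\in\{0,1\}^B$, and choose $\deg e_v\le t-1$. The $e_v$ are orthogonal and $x_j\equiv\sum_vv_je_v$. Put $\mu_v=L(e_v^2)$ and $x^v=L(xe_v^2)/\mu_v$. Then $x^v\in\mathcal A$ and $x^v_B=v$. By (1) and the Cauchy–Schwarz inequality, $g(x^v)\ge L(ge_v^2)/\mu_v\ge0$. So $x^v$ is feasible.

Let $h$ be affine and let $v_j\ne v'_j$. Then

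$$(v_j-v_j')L(he_ve_{v'})=(he_v,(x_j-v'_j)e_{v'})_L-(he_{v'},(x_j-v_j)e_v)_L=0.$$

Hence $(h,e_v)_L=(he_v,1)_L=\sum_{v'}L(he_ve_{v'})=L(he_v^2)$. This is (2), and Lemma 4 applies. ∎

**Lemma 6** *Suppose that A($\delta$) and (1) hold, that $(1+2\delta)^2\le t$, and that $L$ is not flat. Then $Y(L)\in\operatorname{cl}\mathrm{Feas}^+$.*

*Proof* We have $(x_j^2-x_j)q\equiv0$ for $j\in B$ and $\deg q\le t-2$. So there is $S\subseteq B$ with $|S|=t$ such that $\prod_{j\in S}x_j$ is not equivalent to a polynomial in $x_B$ of lower degree.

For $v\in\{0,1\}^S$, let $e_v$ be the multilinear indicator polynomial of $v$. Its leading term is $\pm\prod_{j\in S}x_j$, so $\mu_v=L(e_v^2)>0$. Reduction modulo the binary equations gives

$$L(q)=\sum_v\mu_vq(v)\quad\text{for polynomials $q$ in $x_S$ with }\deg q\le2t.\tag{3}$$

By (3), no nonzero affine function of $x_S$ vanishes on $\mathcal A$. After an orthogonal change of $u$, we can therefore write $u=(u',u'')$, where $u'\in\mathbb R^t$ and $x_S$ are affine functions of each other. Put $\varphi(x_S)=1-|u'|^2$. The ellipsoid $\{\varphi\ge0\}$ is the projection of $F$ to the coordinates $S$. Hence Lemma 3 applies in the variables $s=2x_S-\mathbf 1$. Since $g=\varphi-|u''|^2$, we also have

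$$L(\varphi q^2)\ge L(|u''|^2q^2)\ge0\qquad(\deg q\le t-1).\tag{4}$$

For $v\ne v'$, one of $e_v\pm e_{v'}$ has degree at most $t-1$. Thus (3) and (4) give

$$\mu_v\varphi(v)+\mu_{v'}\varphi(v')\ge0.$$

If $\varphi$ were negative at one vertex, it would be positive at all the others, contrary to Lemma 3(ii). By Lemma 3(i), $\varphi$ vanishes on $\{0,1\}^S$. It is therefore a linear combination of the polynomials $x_j^2-x_j$, and (4) yields

$$u_i''q\equiv0\qquad\text{for all $i$ and }\deg q\le t-1.\tag{5}$$

Put $x^v=L(xe_v)/\mu_v$, so that (2) holds. Then $x^v\in\mathcal A$, $x^v_S=v$ and $u''(x^v)=0$. Hence $g(x^v)=\varphi(v)=0$ and $x^v\in F$.

For $j\in B$ write $x_j=\xi(x_S)+h(u'')$ on $\mathcal A$, with $\xi$ affine and $h$ linear. Then $x_j\equiv\xi=\sum_v\xi(v)e_v$ and $x^v_j=\xi(v)$. We claim that $\xi(v)\in\{0,1\}$.

- If $t\ge2$, then (5) gives $\xi^2-\xi\equiv x_j^2-x_j\equiv0$. Apply (3) to $(\xi^2-\xi)^2$.
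- If $t=1$, then $\delta=0$ and $\xi(v)\in[0,1]$, while $\sum_v\mu_v(\xi(v)-\xi(v)^2)=L(x_j-x_j^2)=0$.

So all $x^v$ are feasible. The $e_v$ are orthogonal by (3) and sum to $1$, so Lemma 4 applies. ∎

The next example shows that the threshold cannot be raised. It places inside a ball an inequality known to be hard for moment relaxations [2,11].

**Example 7** Let $(1+2\delta)^2>t$ and $n=r=t$, with no equations. For $0<\alpha<2^{-t}$ and $\varepsilon>0$, put $\eta=2^{-t-1}\alpha$ and

$$g(x)=\sum_jx_j(1-x_j)+\varepsilon\Big(\sum_jx_j-\eta\Big).$$

As $\varepsilon\to0$, the ball $K$ tends to the ball with centre $\frac12\mathbf 1$ and radius $\sqrt t/2$. Thus A($\delta$) holds for small $\varepsilon$. The feasible set is $\{0,1\}^t\setminus\{0\}$, on which $\sum_jx_j$ has minimum $1$.

Let $L$ be the expectation that gives mass $\alpha$ to each nonzero vertex and the remaining mass to $0$. If $\deg q\le t-1$, the alternating sum of $q$ over the cube vanishes. Hence $q(0)^2\le2^t\sum_{v\ne0}q(v)^2$ and

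$$L(gq^2)\ge\varepsilon\Big(\frac\alpha2\sum_{v\ne0}q(v)^2-\eta\, q(0)^2\Big)\ge0.$$

So $L$ is feasible for (M$_t$). Its objective value $\alpha t2^{t-1}$ can be made arbitrarily small.

**Theorem 8** *Let $t\ge1$ be an integer and let $\delta\ge0$. The relaxation (M$_t$) is exact for every problem (QP) satisfying A($\delta$) if and only if $(1+2\delta)^2\le t$.*

*Proof* Example 7 shows necessity. For sufficiency, let $L$ be feasible. By Lemma 1(ii), $Y(L)\in\operatorname{cl}\operatorname{conv}\{\hat x\hat x^\top:x\in F\}$. If $x_B$ is constant on $F$, then $L(x_j^2-x_j)=0$ shows that this constant is binary, so $F$ is the feasible set. Otherwise apply Lemmas 2, 5 and 6. ∎

## 3 The size of semidefinite representations

The order required by Theorem 8 is about $4\delta^2$. We now allow arbitrary representations and find that much smaller ones exist. Throughout this section $k=\lfloor\delta^2\rfloor$.

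### 3.1 Counting the feasible binary vectors

Let $V=\{x_B:x\text{ feasible for (QP)}\}$. Suppose first that A($\delta$) and (1) hold.

A *slice* is a nonempty set $Z$ obtained from the ball $|u|\le1$ by fixing some variables $x_j$, $j\in B$, at values in $\{0,1\}$. It is a Euclidean ball in an affine subspace, with centre $u_Z$ and radius $\rho_Z$. Let $\lambda_j(Z)$ be the Lipschitz constant of $x_j$ on $Z$. It does not increase on passing to a subslice, and the range of $x_j$ on $Z$ has endpoints $x_j(u_Z)\pm\rho_Z\lambda_j(Z)$.

If $Z'=Z\cap\{x_j=\beta\}$ is a slice, then $\rho_Z^2-\rho_{Z'}^2=|u_Z-u_{Z'}|^2$. Therefore

$$\lambda_j(Z)^2(\rho_Z^2-\rho_{Z'}^2)\ge(\beta-x_j(u_Z))^2.\tag{6}$$

Since $\delta^2<k+1$, we can fix $\varepsilon\in(0,\frac12)$, depending only on $\delta$, with

$$(k+1)(1-\varepsilon)^2>(\delta+\varepsilon)^2.\tag{7}$$

Call $Z$ *rounded* if every $x_j(u_Z)$, $j\in B$, is within $\varepsilon$ of $\{0,1\}$.

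**Lemma 9** *The points of any slice at which $x_B$ is binary are covered by at most $T=2^{(\delta+1/2)^2/\varepsilon^2}$ rounded subslices.*

*Proof* Assumption A($\delta$), applied to the whole ball, gives $\lambda_j\le\delta+\frac12$ on every slice. If a slice is not rounded, choose an offending index $j$ and pass to the at most two subslices $x_j=0$ and $x_j=1$. By (6), the squared radius drops by at least $\varepsilon^2/(\delta+\frac12)^2$. The resulting binary tree has depth at most $(\delta+\frac12)^2/\varepsilon^2$. ∎

**Theorem 10** *For every $\delta\ge0$ there is a constant $C_\delta$ such that every problem (QP) satisfying A($\delta$) has $|V|\le C_\delta r^{k}$. For every $r$, some such problem has $|V|=\sum_{i=0}^k\binom ri$.*

*Proof* For the second claim take $n=r$, no equations, and $K=\{x:|x|^2\le\delta^2\}$.

For the first claim we may assume (1), by Lemma 2. By Lemma 9 it suffices, at the cost of a factor $T$, to count the binary vectors in one rounded slice $Z_0$. Let its radius be $\rho_0$. The case $\rho_0=0$ is trivial, so assume $\rho_0>0$.

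The range of $x_j$ on $Z_0$ lies in $[-\delta,1+\delta]$, and its midpoint is within $\varepsilon$ of $0$ or $1$. Hence

$$\lambda_j(Z_0)\le(\delta+\varepsilon)/\rho_0.\tag{8}$$

Let $Z\subseteq Z_0$ be a rounded slice and let $v$ be the rounding of $x_B(u_Z)$. Every binary vector other than $v$ that occurs in $Z$ occurs in one of the at most $r$ slices $Z'=Z\cap\{x_j=1-v_j\}$. By (6)–(8),

$$\rho_Z^2-\rho_{Z'}^2\ge\rho_0^2\frac{(1-\varepsilon)^2}{(\delta+\varepsilon)^2}>\frac{\rho_0^2}{k+1}.$$

Cover the binary points of each $Z'$ by at most $T$ rounded slices, and repeat. Starting from $Z_0$, we obtain a tree of depth at most $k$. Each node accounts for at most one vector and has at most $rT$ children. Thus $|V|\le T\sum_{i=0}^k(rT)^i$. ∎

**Corollary 11** *Under A($\delta$), (QP) has a semidefinite representation of size at most $C_\delta r^k((p+1)^2+1)$.*

*Proof* We use the usual disjunctive construction. For $v\in V$, let the columns of $M_v$ be a basis of $\operatorname{span}\{\hat x:x\in\mathcal A,\ x_B=v\}$. There are at most $p+1$ columns. Consider the matrices

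$$Y=\sum_{v\in V}M_vX_vM_v^\top\quad\text{with}\quad X_v\succeq0,\quad\langle g,M_vX_vM_v^\top\rangle\ge0,\quad Y_{00}=1.$$

They include $\mathrm{Feas}^+$. By Lemma 1(i) they lie in the closed cone generated by $\mathrm{Feas}^+$. Since $Y_{00}=1$, they lie in $\operatorname{cl}\mathrm{Feas}^+$. ∎

### 3.2 An obstruction to sums of squares

Let $k\ge1$. The lower bound rests on the quadratic

$$f(z)=(z_1+\dots+z_k)(z_1+\dots+z_k-1),$$

which is nonnegative on $\mathbb Z^k$.

Call a family $\mathcal T$ of subsets of $[k]$ *thin* if it is closed under taking subsets and never contains both a set and its complement. A *$\mathcal T$-function* is a sum of real functions of $z$, each depending only on the coordinates in some member of $\mathcal T$. Expectations over finite sets are uniform.

**Lemma 12** *There are a finite set $\Sigma\subset\mathbb Z$ and a function $D:\Sigma^k\to[-1,1]$ such that $\mathbb E[Df]<0$, while $\mathbb E[Dq^2]\ge0$ for every thin $\mathcal T$ and every $\mathcal T$-function $q$ on $\Sigma^k$.*

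*Proof* For finite $\Sigma$, the convex cone generated by these squares is closed, since it is generated by the compact set of those with $\mathbb E q^2=1$. If the lemma fails, separation shows that $f$ lies in this cone for every $\Sigma=\{-N,\dots,N\}$. We derive a contradiction.

Let $\Delta_i$ be the forward difference in $z_i$, and put $\Delta_S=\prod_{i\in S}\Delta_i$. If $S\notin\mathcal T$, then $\Delta_S$ annihilates all $\mathcal T$-functions. Group the squares in a representation of $f$ by their thin families, and form the kernels $\Gamma_{\mathcal T}(z,z')=\sum_q q(z)q(z')$. They are positive semidefinite and satisfy, wherever defined,

$$\sum_{\mathcal T}\Gamma_{\mathcal T}(z,z)=f(z),\qquad\Delta_S\Gamma_{\mathcal T}(\cdot,z')=0\quad(S\notin\mathcal T).\tag{9}$$

In particular $|\Gamma_{\mathcal T}(z,z')|^2\le f(z)f(z')$. There are finitely many thin families. A pointwise limit along a subsequence $N\to\infty$ therefore gives such kernels on all of $\mathbb Z^k$.

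The function $f$ is invariant under the lattice $\Lambda=\{z\in\mathbb Z^k:\sum_iz_i=0\}$. Average $\Gamma_{\mathcal T}(z+\lambda,z'+\lambda)$ over growing boxes in $\Lambda\cong\mathbb Z^{k-1}$, and take another subsequential limit. This makes the kernels invariant under $\Lambda$ and preserves (9). It now suffices to show that each of them is zero.

Fix $\mathcal T$. Write $\Gamma_{\mathcal T}(z,z')=\langle\psi(z),\psi(z')\rangle$, where the $\psi(z)$ span a dense subspace of a complex Hilbert space. Let $\mathbf e_i$ be the unit vectors of $\mathbb Z^k$. By invariance there are commuting unitary operators $U_i$ with $U_i\psi(z)=\psi(z+\mathbf e_i-\mathbf e_1)$. Put $\psi_m=\psi(m\mathbf e_1)$, and let $\tau$ be the shift $m\mapsto m+1$ on sequences. Then (9) gives

$$\|\psi_m\|^2\le m(m-1),\qquad\prod_{i\in S}(U_i\tau-1)\,(\psi_m)_{m\in\mathbb Z}=0\quad(S\notin\mathcal T).$$

By the spectral theorem, we may take the Hilbert space to be an $L^2$-space on which $U_i$ is multiplication by a function $\omega_i$ of modulus one. At almost every point, the scalar sequence $(\psi_m)$ is annihilated by all polynomials $P_S(\tau)=\prod_{i\in S}(\omega_i\tau-1)$ with $S\notin\mathcal T$. It is therefore annihilated by their greatest common divisor.

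This divisor has at most one distinct root. Indeed, let $\zeta$ be a root and put $S=\{i:\omega_i\zeta=1\}$. Since $P_{[k]\setminus S}(\zeta)\ne0$, we have $[k]\setminus S\in\mathcal T$. By thinness $S\notin\mathcal T$, and $P_S$ has no root other than $\zeta$.

So at almost every point $\psi_m=\zeta^m\pi(m)$, with $|\zeta|=1$ and $\pi$ a polynomial, possibly zero. Fatou's lemma gives $\int\liminf_{m\to\infty}|\psi_m|^2/m^2\le1$, so $\deg\pi\le1$ almost everywhere. As $\psi_0=\psi_1=0$, it follows that $\pi=0$. Hence all $\psi_m$ vanish, and by invariance $\Gamma_{\mathcal T}=0$. This contradicts $f(2\mathbf e_1)=2$. ∎

### 3.3 The lower bound

Fix $\Sigma$ and $D$ as in Lemma 12. A *transversal* is a set $y=\{(1,y_1),\dots,(k,y_k)\}\subseteq[k]\times[N]$. For $S\subseteq[k]$, let $y_S$ be its subset with first coordinates in $S$. For $a\in\Sigma^{[k]\times[N]}$, let $a_y\in\Sigma^k$ be the restriction of $a$ to $y$.

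The next proof follows the scheme of [13], in which a factorization is tested against a function such as $D$. Its first step is what produces the exponent $k$ for all block structures.

**Lemma 13** *There is $c_k>0$ with the following property. Let $N\ge2$, and let $X^i_y,Z^i_a\in\mathcal S^+_{d_i}$ satisfy*

$$f(a_y)=\sum_i\langle X_y^i,Z_a^i\rangle\quad\text{for all }y\text{ and }a.\tag{10}$$

*Then $s:=\sum_id_i^2\ge c_k(N/\log N)^k$.*

*Proof* Restrict each block to the range of $\sum_yX_y^i$, and apply mutually dual congruences to the two factors. This allows us to assume $\sum_yX^i_y=I$ for all $i$. With $f_{\max}=\max_{\Sigma^k}f$, we then have

$$\sum_i\operatorname{trace}Z_a^i=\sum_yf(a_y)\le N^kf_{\max}.\tag{11}$$

We may also assume $s\le N^k$. Put $\kappa=-\mathbb E[Df]$, $\varepsilon=\kappa/(7f_{\max})$ and $\eta=\varepsilon^2/16$. These constants depend only on $k$. Choose a positive integer $m=O_k(\log N)$ with

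$$N^k\Big(\frac{1+\varepsilon}{1+2\varepsilon}\Big)^{2m}\le\varepsilon,\tag{12}$$

and let $\ell=km$.

*Step 1: covered transversals.* For a set $\alpha$ of the form $y_S$, put

$$w_i(\alpha)=\sum_{y\supseteq\alpha}\operatorname{trace}X_y^i.$$

Call $\alpha$ *$i$-heavy* if $w_i(\alpha)>\eta\ell^{-|\alpha|}$, and *$i$-light* otherwise. For fixed $S$ these weights sum to $d_i$. So at most $d_i\ell^{|S|}/\eta$ of the sets $y_S$ are $i$-heavy.

Call $y$ *covered* if, for some $i$ and $S$, both $y_S$ and $y_{[k]\setminus S}$ are $i$-heavy. These two parts determine $y$, so at most $2^ks\ell^k/\eta^2$ transversals are covered. It therefore suffices to show that at least $N^k/2$ are covered.

Suppose instead that the set $\mathcal G$ of uncovered transversals has more than $N^k/2$ elements. Define

$$H_i(a)=\sum_{y\in\mathcal G}D(a_y)X_y^i.$$

Then $-I\preceq H_i(a)\preceq I$.

*Step 2: functions of low degree.* Take an orthonormal basis of the real functions on $\Sigma$ that contains $1$. Form the product basis $\{\chi\}$ on $\Sigma^{[k]\times[N]}$. The support of $\chi$ is the set of coordinates on which it depends. The degree of a function is the largest support size in its expansion. Write $\|R\|^2=\mathbb E_a|R(a)|^2$.

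Fix $i$. We claim that every $\mathbb R^{d_i}$-valued function $R=\sum_\chi R_\chi\chi$ of degree at most $\ell$ with $\|R\|=1$ satisfies

$$\mathbb E[R^\top H_iR]\ge-\varepsilon.\tag{13}$$

For $y\in\mathcal G$ write $R=R'_y+R''_y$, where $R''_y$ collects the terms whose support contains an $i$-light set $y_S$. Since $y$ is uncovered, the family

$$\mathcal T=\{S:\ y_{S'}\text{ is $i$-heavy for all }S'\subseteq S\}$$

is thin. Let $J_y=(X_y^i)^{1/2}$. Once the coordinates of $a$ outside $y$ are fixed, every component of $J_yR'_y$ is a $\mathcal T$-function of $a_y$. Lemma 12 gives $\mathbb E[D(a_y)|J_yR'_y|^2]\ge0$. Also $\|J_yR_y'\|\le\|J_yR\|$ by orthogonality. Since $|J_yR|^2-|J_yR'_y|^2=(J_yR_y'')^\top J_y(R+R_y')$, we obtain

$$\mathbb E[D(a_y)|J_yR|^2]\ge-2\|J_yR\|\,\|J_yR''_y\|.\tag{14}$$

Now $\sum_{y\in\mathcal G}\|J_yR\|^2\le1$, and

$$\sum_{y\in\mathcal G}\|J_yR_y''\|^2\le\sum_\chi|R_\chi|^2\sum_{\substack{\alpha\subseteq\operatorname{supp}\chi\\ \alpha\ i\text{-light}}}w_i(\alpha)\le\sum_{j=0}^k\binom\ell j\eta\ell^{-j}\le4\eta.$$

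Summing (14) over $\mathcal G$ and using the Cauchy–Schwarz inequality gives the bound $-4\sqrt\eta=-\varepsilon$. This proves (13).

*Step 3: eigenvalues.* Let $\Pi$ be the orthogonal projection onto the functions of degree at most $\ell$, and view $H_i$ as a multiplication operator. By (13) and $H_i\preceq I$, the operator $\Pi(I-H_i)\Pi$ has norm at most $1+\varepsilon$.

Multiplication by $H_i$ raises the degree by at most $k$. Hence $(I-H_i)^m$ and $(\Pi(I-H_i)\Pi)^m$ agree on constant functions. Summing over an orthonormal basis of $\mathbb R^{d_i}$ yields

$$\mathbb E\operatorname{trace}(I-H_i(a))^{2m}\le d_i(1+\varepsilon)^{2m}.$$

We have $\sum_id_i\le N^k$. By Markov's inequality and (12), with probability at least $1-\varepsilon$ all blocks satisfy $H_i(a)\succeq-2\varepsilon I$. On the remaining event we use $H_i(a)\succeq-I$. Together with (10) and (11), this gives

$$-\kappa|\mathcal G|=\mathbb E\sum_i\langle H_i(a),Z_a^i\rangle\ge-3\varepsilon N^kf_{\max}=-\tfrac37\kappa N^k.$$

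This contradicts $|\mathcal G|>N^k/2$. ∎

**Theorem 14** *Fix $\delta\ge0$ and let $k=\lfloor\delta^2\rfloor$.*

*(i) Every problem (QP) satisfying A($\delta$) has a semidefinite representation of size $O_\delta(r^k(p+1)^2)$.*

*(ii) Let $\delta\ge1$. The problem with feasible set $\{x\in\{0,1\}^r:|x|^2\le\delta^2\}$ satisfies A($\delta$). As $r\to\infty$, each of its semidefinite representations has size $\Omega_\delta((r/\log r)^k)$.*

*Proof* Part (i) is Corollary 11. For (ii), let $N=\lfloor r/k\rfloor$ and label $kN$ of the coordinates by $[k]\times[N]$. The incidence vector $x^y$ of each transversal $y$ is feasible. Extend $a\in\Sigma^{[k]\times[N]}$ by zeros and put $h_a(x)=(a^\top x)(a^\top x-1)$. This quadratic is nonnegative at all feasible points, and $h_a(x^y)=f(a_y)$.

We use the standard factorization argument [6,7]. Consider a representation with affine map $\Phi$. After restricting to the smallest face containing its feasible tuples, we may assume that some feasible tuple is positive definite. This does not increase the size.

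Choose feasible tuples $(X^i_y)_i$ that $\Phi$ maps to $\hat x^y(\hat x^y)^\top$. By exactness, $\langle h_a,\Phi(X)\rangle\ge0$ for all feasible $X$. Semidefinite duality gives $Z_a^i\succeq0$ and $\beta_a\ge0$ such that

$$\langle h_a,\Phi(X)\rangle=\sum_i\langle X^i,Z_a^i\rangle+\beta_a$$

for all feasible $X$. With one additional block of order one for $\beta_a$, this is a factorization (10). Lemma 13 completes the proof. ∎

## 4 Relations with existing results

### 4.1 Moment relaxations

For pure binary problems, the general convergence theorem of Lasserre [12] gives exactness at an order that grows with $r$. The examples in [2,11] show that such growth is necessary. The decomposition theorem of Karlin, Mathieu and Nguyen [9] gives a bounded order when the relaxation forces all but boundedly many binary variables to vanish.

Theorem 8 assumes no cardinality bound and admits continuous variables with a nonconvex objective. Its case $t=1$, $\delta=0$ recovers [5, Corollary 14 and Remark 16]. The proof does not use [5, Theorem 10], which was corrected in [4].

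### 4.2 Binary points in ellipsoids

The averaging in Lemma 3(i) is the familiar margin argument from learning theory [17]. It shows that $V$ cannot project onto a full cube of dimension greater than $(1+2\delta)^2$. Sauer's lemma [15] then gives $|V|=O(r^{\lfloor(1+2\delta)^2\rfloor})$. For $\delta=0.99$ this exponent is $8$, whereas the true exponent is $0$.

The decrease of the squared radius in Section 3.1 resembles the perceptron mistake bound [14]. The sharp exponent comes from first branching, at constant cost, until the centre is almost binary.

### 4.3 Lower bounds on size

Lee, Raghavendra and Steurer [13] introduced the transfer of sum-of-squares obstructions to arbitrary semidefinite representations. Combined with Grigoriev's knapsack bound [8], their theorem gives $\sum_id_i=\Omega((r/\log r)^{(k-1)/4})$ for the problem in Theorem 14(ii) and odd $k$. Our $f$ is the knapsack polynomial on a larger integer domain. Theorem 14 implies $\sum_id_i=\Omega((r/\log r)^{k/2})$, and for $\sum_id_i^2$ it gives the exact exponent.

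The recent preprints [10,18] obtain nearly exponential and exponential lower bounds for semidefinite formulations. By encoding $k\lfloor\log_2N\rfloor$ bits in a transversal, a bound $2^{cm}$ for unconstrained binary quadratic programs in $m$ variables transfers to a bound of order $r^{ck}$ here. This fixes the exponent only up to the factor $c$.

Step 3 of Lemma 13 was prompted by the idea of bounded independence in [18], and we claim no novelty for that step. To our knowledge, Lemma 12, the counting in Step 1 and the resulting exponent $k$ are new.

## 5 Conclusions

For one quadratic inequality, the cost of violating the key assumption by $\delta$ can be stated precisely. The smallest order at which the moment relaxation is always exact is $\lceil(1+2\delta)^2\rceil$. The number of feasible binary vectors has worst-case exponent $\lfloor\delta^2\rfloor$ in $r$. For a fixed number of continuous variables, so does the size of the smallest semidefinite representation. In particular, that size is bounded independently of $r$ exactly when $\delta<1$.

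We have not removed the logarithmic factor in Theorem 14, nor determined the optimal dependence on the number of continuous variables.
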